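# Competing with Budget-Truncated Policy Lists: Optimal Reductions for Contextual Submodular Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning to predict a list with a monotone submodular reward under a knapsack constraint. The natural benchmark is the best deterministic list of policies, run in each context until the budget is exhausted. Zhou et al. (2013) compete with a randomly thinned version of this list and leave the comparison with the list itself open. We determine what learning reductions can achieve against it. If item lengths lie in $\{1,\dots,\kappa\}$, with $\kappa\ge2$, and the cost-sensitive oracle optimizes $d$ policies jointly, the best approximation ratio for large budgets is
$$\frac{1-1/e}{\bigl(1+\Theta(\sqrt\kappa/d)\bigr)^2}.$$
For fixed $\kappa$ and $\epsilon$ we obtain ratio $1-1/e-\epsilon$ in polynomial time, with adversarial contexts and a strict budget. If noisy sparse parities are hard to learn, no polynomial-time algorithm attains $1-1/e$, even when all lengths are 1 or 2.

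## 1. Introduction

Summarizers, recommenders and motion planners all choose a few items under a limit on space or time. Redundant items add little, so the quality of the choice is commonly modeled by a monotone submodular function. When this function is known, the ratio $1-1/e$ is attainable under a knapsack constraint (Sviridenko, 2004). In prediction problems it is available only on training examples, and items must be chosen from context.

Learning reductions handle this by turning list prediction into cost-sensitive classification. Under a cardinality constraint, CONSEQOPT (Dey et al., 2012) and SCP (Ross et al., 2013) need only a learner for single policies, yet they earn a $1-1/e$ fraction of the reward of the best *list* of policies. Zhou et al. (2013) extend both methods to knapsacks. Their benchmark keeps each item $s$ of the optimal list with probability $1/\ell(s)$, where $\ell(s)$ is its length. They name the deterministic optimal list as the benchmark they would prefer, and leave it to future work. For lengths up to $\kappa$, their bound implies only the ratio $(1-1/e)/\kappa$ against it.

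The obstacle is that a policy may pick a short item in one context and a long item in another. A deterministic list is therefore cut off at a point that depends on the context. Whether a policy is executed depends jointly on all the policies before it.

In this paper we resolve the question with three results.

1. **An algorithm.** One learner over $d$-tuples of policies attains ratio $(1-1/e)/(1+8\sqrt\kappa/d)^2$ against every deterministic list, however long (Theorem 1). As in Zhou et al., the last item may overflow. Forbidding this costs a factor $1-\kappa/W$, where $W$ is the budget.
2. **A matching lower bound.** Apart from the constant 8, no oracle-efficient reduction does better, even with unlimited computation (Theorem 2). Single policies give ratio $(1+o(1))/\kappa$. Reaching $1-1/e-\epsilon$ requires optimizing $\Theta(\sqrt\kappa/\epsilon)$ policies jointly.
3. **A computational barrier.** Under a standard hardness assumption, the hoped-for ratio $1-1/e$ is out of reach for every polynomial-time algorithm (Theorem 3).

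Other work on budgeted submodular learning fixes the cost of each action. This includes online schedules that meet the budget in expectation (Streeter & Golovin, 2008) and bandits that compete with a fixed feasible set (Nie et al., 2023; Quinn & Aggarwal, 2026). G. Zhang et al. (2022) optimize truncated rankings offline, also with fixed costs. To our knowledge, no ratio independent of $\kappa$ was known against truncated lists with context-dependent costs, short of enumerating whole lists.

Several of our tools are borrowed. Replacing a threshold by a polynomial is standard in agnostic learning (Kalai et al., 2008), and degrees of order $\sqrt\kappa/\epsilon$ are familiar from approximate counting (Nayak & Wu, 1999). Our update combines the non-oblivious gradient of Q. Zhang et al. (2022) with a constraint penalty in the style of Cutkosky & Orabona (2018). The lower bounds use the duality between low-degree polynomials and locally indistinguishable distributions (Bogdanov et al., 2016), random set systems as in Feige (1998), and hidden sets as in Nemhauser & Wolsey (1978).

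## 2. Background

Let $S$ be a set of $n$ items with lengths $\ell(s)\in\{1,\dots,\kappa\}$, and let $W\ge\kappa$ be an integer budget. A *reward* is a monotone submodular function $f:2^S\to[0,1]$ with $f(\emptyset)=0$. The reward of a list is that of its set of items, while its length counts every occurrence. We write $\oplus$ for concatenation, $\mathbf e_s$ for a unit vector and $v^+$ for a positive part. We also view $\ell$ as a vector in $\mathbb R^S$.

A *policy* maps an observed state $x$ to an item, and $\Pi$ is a finite class of policies. A policy list $L_\pi\in\Pi^W$ proposes $L_\pi(x)=(\pi_1(x),\dots,\pi_W(x))$. For $z\in S^W$, let $\langle z\rangle$ be the longest prefix of total length at most $W$. We call this prefix *executed*. Given a distribution $D$ on pairs $(x,f)$, the benchmark is
$$\mathrm{OPT}=\max_{L_\pi\in\Pi^W}\ \mathbb E_{(x,f)\sim D}\,f\bigl(\langle L_\pi(x)\rangle\bigr).$$
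A predictor sees $x$, but not $f$, and may output any items.

Our algorithms apply unchanged when the items and their lengths vary with the state. Our lower bounds use a fixed item set, and they hold even if the predictor may use length $W+\kappa$.

## 3. Contextual Prediction against Truncated Lists

### 3.1 Arity: Learning several policies jointly

A cost-sensitive example of *arity* $d$ is a pair $(x,c)$ with $c:S^d\to\mathbb R$. A tuple $h\in\Pi^d$ pays $c(h(x))$. Arity one is ordinary cost-sensitive classification, and arity $W$ contains the whole problem.

An online learner of arity $d$ maintains distributions $q_t$ on $\Pi^d$. Its regret is
$$R=\sum_{t=1}^T\mathbb E_{h\sim q_t}c_t(h(x_t))-\min_{h\in\Pi^d}\sum_{t=1}^Tc_t(h(x_t)).$$
An *oracle* of arity $d$ takes finitely many examples and returns a tuple of minimum total cost. For $d=1$ this is the oracle of Dudík et al. (2011).

### 3.2 Sketching: Representing a long list by short ones

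We weight each position of a list by a polynomial in the length consumed before it. Lemma 1 gives a polynomial $p(u)=\sum_{j<d}p_ju^j$ with
$$p\ge0\text{ on }[0,1],\qquad p\ge1\text{ on }[0,1/\kappa],\qquad \Lambda:=\kappa\int_0^1p\le\min\bigl\{\kappa,\,(1+8\sqrt\kappa/d)^2\bigr\}.\tag{1}$$
For $a\in S^d$, define the *sketch*
$$\psi(a)=\frac Wd\sum_{i=1}^d\mathbf e_{a_i}\sum_{j<d}p_j\binom{d-1}{j}^{-1}\mathrm{Sym}_j\!\left(\frac{\ell(a_1)}\kappa,\dots,\frac{\ell(a_{i-1})}\kappa\right),$$
where $\mathrm{Sym}_j$ is the $j$th elementary symmetric polynomial.

Lemma 2 shows that the mean sketch of $d$ random entries of any list, kept in order, dominates the executed prefix and has fractional length at most $\Lambda W$. Truncation thereby becomes linear in a distribution over $d$-tuples.

### 3.3 Algorithm

Algorithm 1 takes a working budget $B$. The choice $B=W$ lets the last item overflow, while $B=W-\kappa+1$ enforces the budget strictly.

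> **Algorithm 1: Sketched list prediction**
>
> **Input:** an online learner of arity $d$ and an integer $1\le B\le W$. Set $b=B/(\Lambda W)$.
>
> **For** $t=1,\dots,T$:
> 1. Observe $x_t$ and compute $v=\mathbb E_{h\sim q_t}\psi(h(x_t))$.
> 2. Set $y=v^+$. If $\ell\cdot y>\Lambda W$, rescale $y$ so that $\ell\cdot y=\Lambda W$. Predict $L_t=\mathrm{ROUND}\bigl((1-e^{-by_s})_{s\in S}\bigr)$.
> 3. Draw $u$ uniformly from $[0,b]$. Draw a set $Z$ containing each $s$ independently with probability $1-e^{-uy_s}$. Set $\gamma_s=be^{u-b}\bigl(f_t(Z\oplus s)-f_t(Z)\bigr)$.
> 4. Set $\gamma'=\gamma-\ell$ if $y$ was rescaled, and $\gamma'=\gamma$ otherwise. Set $g_s=\gamma'_s$ if $v_s\ge0$, and $g_s=(\gamma'_s)^+$ otherwise.
> 5. Update the learner with the cost $c_t(a)=-g\cdot\psi(a)$.

ROUND is randomized pipage rounding (Ageev & Sviridenko, 2004; Călinescu et al., 2011). While two coordinates $s,s'$ are fractional, it moves along $\pm(\mathbf e_s/\ell(s)-\mathbf e_{s'}/\ell(s'))$ until one becomes integral. The sign is random, with probabilities that give the move mean zero. If one fractional coordinate remains, its item is appended last. ROUND never evaluates the reward.

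### 3.4 Theoretical Guarantees

All proofs are in the appendix.

**Theorem 1.** *For every sequence $(x_t,f_t)_{t\le T}$, Algorithm 1 predicts lists of length at most $B+\kappa-1$ and satisfies*
$$\mathbb E\sum_{t=1}^Tf_t(L_t)\ \ge\ \alpha\max_{L_\pi\in\Pi^W}\sum_{t=1}^Tf_t\bigl(\langle L_\pi(x_t)\rangle\bigr)-\mathbb E R,$$
*where*
$$\alpha=1-e^{-B/(\Lambda W)}\ \ge\ \frac BW\cdot\frac{1-1/e}{(1+8\sqrt\kappa/d)^2}.$$
*The costs satisfy $|c_t|\le\kappa W\Gamma$, where $\Gamma=d^26^d$.*

Exponential weights (Littlestone & Warmuth, 1994) gives $R=O\bigl(\kappa W\Gamma\sqrt{Td\ln|\Pi|}\bigr)$. This yields an approximation scheme whose exponent is bounded independently of the budget.

**Corollary 1.** *Fix $\kappa$ and $\epsilon\in(0,1)$. For every $W$, an online algorithm that never exceeds the budget attains ratio $1-1/e-\epsilon$ against every policy list, with regret $O_{\kappa,\epsilon}(W\sqrt{T\ln|\Pi|})$. It uses $|\Pi|^{O(\kappa/\epsilon)}\mathrm{poly}(n)$ arithmetic operations per round. The exponent is $O(\sqrt\kappa/\epsilon)$ once $W\ge2\kappa/\epsilon$.*

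#### 3.4.1 Batch Oracles

A *reduction of arity $d$* receives training pairs from $D$ and a test state, and outputs a list. It accesses $\Pi$ only through the oracle of arity $d$, and it may evaluate returned policies anywhere. Its computation is unrestricted. Its sample size may be any function of $d,W,n,|\Pi|$ and the target accuracy.

**Corollary 2.** *Let $B$ and $\alpha$ be as in Theorem 1, and let $\eta>0$. Some reduction of arity $d$ outputs lists of length at most $B+\kappa-1$ with expected reward at least $\alpha\,\mathrm{OPT}-\eta$. It makes $Q=\mathrm{poly}(2^d,W,n,1/\eta)$ oracle calls and uses $O(dQ\eta^{-2}\ln(2|\Pi|))$ samples.*

## 4. Lower Bounds

### 4.1 Oracle Complexity

Corollary 2 uses a number of calls independent of $|\Pi|$. Improving on its trade-off takes $\Omega(|\Pi|)$ calls.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge1$, $\kappa\ge2$ and any sufficiently large $W$. There are an item set with lengths in $\{1,\kappa\}$ and numbers $v_0,c_0>0$ such that, for every $M\ge2$ and every reduction of arity $d$ making at most $c_0M$ calls, some instance with $MW$ policies satisfies*
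$$\mathrm{OPT}\ge v_0\qquad\text{and}\qquad\mathbb E[\text{reward}]\le\frac{1-1/e}{(1+c\sqrt\kappa/d)^2}\,v_0 .$$
*For $d=1$, the factor may instead be any fixed number greater than $1/\kappa$. All rewards are coverage functions.*

Since $v_0$ does not depend on $M$, a vanishing additive error cannot absorb the gap. Together with Corollary 2, this proves the formula in the abstract. For single policies, the best ratio lies between $1-e^{-1/\kappa}$ and $1/\kappa$. It is thus at most $1/2$ already for lengths 1 and 2.

### 4.2 Running Time

Theorem 2 does not cover algorithms that read all of $\Pi$. For these we use the *noisy $K$-sparse parity* problem. One receives independent samples $(x,y)$ with $x$ uniform in $\{0,1\}^N$. The task is to distinguish two cases with success probability $2/3$:

- $y$ is an independent fair bit;
- $y=\sum_{i\in J}x_i \bmod 2$, flipped with probability $1/10$, for an unknown set $J$ of size $K$.

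Known algorithms take time $N^{\Omega(K)}$ (Valiant, 2015), and this is conjectured to be necessary.

**Theorem 3.** *Let $K$ be a sufficiently large fixed multiple of 4, and let $\epsilon=K^{-5/2}/25$. There is a budget $W\le K^4$ with the following property. Consider an algorithm with full access to $\Pi$ and value queries to its training rewards. Suppose that on all instances with budget $W$ and lengths in $\{1,2\}$, it runs in time $O((|\Pi|+n)^a)$ and has expected reward at least $(1-1/e)\mathrm{OPT}-\epsilon$. Then noisy $K$-sparse parity can be solved in time $O(N^{3a+1})$.*

If the exponent for sparse parity is merely unbounded in $K$, no algorithm attains $(1-1/e)\mathrm{OPT}-\epsilon$ in time $\mathrm{poly}(|\Pi|,n,W,1/\epsilon)$. SCP does attain this when all lengths are equal. Under the full conjecture the exponent must be $\Omega(\epsilon^{-2/5})$, against $O(\epsilon^{-1})$ in Corollary 1. We do not close this last gap.

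## Appendix: Proofs of Theoretical Results

### Preliminaries

Lemmas 1–3 support the algorithm, and Lemmas 4–7 support Theorem 2.

**Lemma 1.** *For all $d,\kappa\ge1$, some polynomial $p$ of degree less than $d$ satisfies (1) and $\sum_j|p_j|\le\Gamma$.*

*Proof.* Let $m=\lceil d/2\rceil$. Let $u_1<\dots<u_m$ and $\lambda_1,\dots,\lambda_m$ be the nodes and weights of Gauss–Legendre quadrature on $[0,1]$, which is exact up to degree $2m-1$. We use three classical facts (Szegő, 1975, §§3.41–3.411 and Theorem 6.21.2).

(i) For $j<m$, some nonnegative polynomial of degree at most $2m-2$ is at least 1 on $(-\infty,u_j]$, equals 1 at $u_1,\dots,u_j$, and vanishes at the other nodes.

(ii) For $j<m$, we have $\lambda_1+\dots+\lambda_j<u_{j+1}$.

(iii) We have $u_i=\sin^2\vartheta_i$ with $\frac{(i-1/2)\pi}{2m+1}\le\vartheta_i\le\frac{i\pi}{2m+1}$.

Fact (iii) also holds for $u_0=0$ and $u_{m+1}=1$. Let $j$ be least with $u_j\ge1/\kappa$. Take $p$ from (i) if $j<m$, and take $p=1$ otherwise. In both cases $\int_0^1p\le u_i\le1$ for $i=\min(j+1,m+1)$. By (iii),
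$$\sqrt{u_i}\le\sqrt{u_{j-1}}+\frac{5\pi}{2(2m+1)}\le\frac1{\sqrt\kappa}+\frac8d,$$
which proves (1).

Now expand $p$ in the shifted Legendre polynomials $P_i(2u-1)$. Since $\int_0^1|p|\le1$, the $i$th coefficient has magnitude at most $2i+1$. The absolute monomial coefficients of $P_i(2u-1)$ sum to $P_i(3)\le6^i$. Summing over $i<d$ gives the bound $\Gamma$. ∎

In particular $\Lambda\ge1$, $b\le1$ and $\|\psi(a)\|_1\le W\Gamma$.

**Lemma 2.** *Let $J_1\le\dots\le J_d$ be $d$ independent uniform elements of $[W]$, sorted. For every $z\in S^W$, the vector $\bar\psi(z)=\mathbb E\,\psi(z_{J_1},\dots,z_{J_d})$ satisfies*
$$\bar\psi(z)\ge\mathbf 1_{\langle z\rangle}\qquad\text{and}\qquad\ell\cdot\bar\psi(z)\le\Lambda W.$$

*Proof.* Let $(I_0,\dots,I_{d-1})$ be a uniform permutation of $[d]$. Conditioning on $I_0$ shows that
$$\psi(a)=W\,\mathbb E\Bigl[\mathbf e_{a_{I_0}}\sum_{j<d}p_j\prod_{i=1}^j\mathbf 1[I_i<I_0]\,\frac{\ell(a_{I_i})}\kappa\Bigr].$$
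Generate $J$ by sorting $d$ independent uniform points of $(0,W]$ and rounding up. Reordering the points by $I$ makes them independent and uniform again. Given that point $I_0$ equals $u$, the factors in the product are therefore independent, each with mean
$$P(u)=\frac1{\kappa W}\int_0^u\ell(z_{\lceil u'\rceil})\,du'\in[0,1].$$
Hence
$$\bar\psi(z)=\int_0^W\mathbf e_{z_{\lceil u\rceil}}\,p(P(u))\,du,$$
and the integrand is nonnegative. If position $i$ is executed, then $P\le1/\kappa$ on $(i-1,i]$, so item $z_i$ receives weight at least 1. Finally, a change of variables gives $\ell\cdot\bar\psi(z)=\kappa W\int_0^{P(W)}p\le\Lambda W$. ∎

**Lemma 3.** *Fix $v\in\mathbb R^S$ and a reward $f$, and let Steps 2–4 produce $L$ and $g$. Then $\ell(L)\le B+\kappa-1$ and $\|g\|_\infty\le\kappa$. Moreover, for every $z\in S^W$,*
$$\mathbb Ef(L)\ge(1-e^{-b})f(\langle z\rangle)-\mathbb E[g]\cdot(\bar\psi(z)-v).$$

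*Proof.* The input to ROUND has fractional length at most $b\,\ell\cdot y\le B$, and every move preserves this length. If a fractional item remains, the integral items have total length at most $B-1$. This proves the length bound. The bound on $g$ follows from $\gamma\in[0,1]^S$.

Let $H(y)=\mathbb Ef(Z_y)$, where $Z_y$ contains each $s$ independently with probability $1-e^{-y_s}$. The multilinear extension of $f$ has zero pure second derivatives and nonpositive mixed ones. It is therefore convex along every move of ROUND, and $\mathbb Ef(L)\ge H(by)$.

We have $\partial_sH(y)=\mathbb E[f(Z_y\oplus s)-f(Z_y)]\ge0$, so $\mathbb E\gamma=\int_0^be^{u-b}\nabla H(uy)\,du$. Put $y^*=\bar\psi(z)$. Lemma 2, submodularity and monotonicity give
$$\nabla H(uy)\cdot y^*\ge f(\langle z\rangle)-H(uy).$$
Consequently,
$$\mathbb E\gamma\cdot(y^*-y)\ge\int_0^be^{u-b}\Bigl(f(\langle z\rangle)-H(uy)-\frac{d}{du}H(uy)\Bigr)du=(1-e^{-b})f(\langle z\rangle)-H(by).$$

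It remains to check that, for every outcome,
$$\gamma\cdot(y^*-y)\le\gamma'\cdot(y^*-v^+)\le g\cdot(y^*-v).$$
The first inequality is an equality unless $y$ was rescaled. In that case $y\le v^+$, $\gamma\le\ell$ and $\ell\cdot y=\Lambda W\ge\ell\cdot y^*$. Thus $\gamma\cdot(v^+-y)\le\ell\cdot(v^+-y^*)$, which is the first inequality. For the second, only coordinates with $v_s<0$ differ, and there $\gamma'_sy^*_s\le(\gamma'_s)^+(y^*_s-v_s)$. ∎

A *$d$-blind family* is a finite set of cases $j$ with a prior distribution. Each case has a reward $f_j$ and a distribution $\mu_j$ on $S^W$. On each set of $d$ positions, all the $\mu_j$ must have the same marginal. Define
$$V=\mathbb E_j\,\mathbb E_{z\sim\mu_j}f_j(\langle z\rangle),\qquad U=\max_{\ell(L)\le W+\kappa}\mathbb E_jf_j(L).$$

**Lemma 4.** *Fix a $d$-blind family with $d\le W$, an integer $M\ge2$ and $\eta>0$. For every reduction of arity $d$ making at most $Q$ calls, some instance with $MW$ policies has $\mathrm{OPT}\ge V-\eta$, while the reduction earns at most $U+\eta+dW^dQ/M$ in expectation.*

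*Proof.* We build a random instance. The state is uniform on a large finite set $X$. Each $x\in X$ independently receives a case $j(x)$ from the prior, and its reward is $f_{j(x)}$.

The class $\Pi$ consists of $M$ lists of $W$ policies each. One list, with a uniform index $i^*$, is planted: its items at $x$ are drawn from $\mu_{j(x)}$. The other lists are decoys, whose items at each $x$ are drawn from one fixed $\mu_{j_0}$. These draws are independent given the cases. The oracle breaks ties lexicographically by index.

Define the *reference run* by using the same samples and coins but restricting the oracle to policies outside list $i^*$. If the test state is not among the $m$ training states, the output of this run is independent of the test case. Its expected reward is thus at most $U+m/|X|$.

For a set $J$ of $d$ positions, consider the tuples built from decoy policies and from positions $J$ of list $i^*$. Let $\mathcal E_J$ be the event that, at some call of the reference run, the oracle would prefer one of these tuples to the answer given. If no $\mathcal E_J$ occurs, the real run and the reference run agree.

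By blindness, positions $J$ of the planted list are independent of all the cases and have the same law as in a decoy. So $\Pr(\mathcal E_J)$ is unchanged if list $i^*$ is also drawn as a decoy. In that experiment, $\mathcal E_J$ implies that the unrestricted run receives a policy from list $i^*$. The unrestricted run is now independent of $i^*$, and it receives policies from at most $dQ$ lists. Hence $\Pr(\mathcal E_J)\le dQ/M$.

Averaged over instances, the reward is at most $U+m/|X|+dW^dQ/M$. By Hoeffding's inequality, the planted list earns at least $V-\eta$ except with probability $e^{-2\eta^2|X|}$. Take $X$ large, condition on the planted list earning this much, and fix an instance on which the reward is at most its conditional mean. ∎

Call a function on $S^W$ *$d$-local* if it is a sum of functions of $d$ positions each.

**Lemma 5.** *Let $\mu_0,\dots,\mu_r$ be distributions on $S^W$. Let $\delta_j$ be the maximum of $\mathbb E_{\mu_j}\phi-\mathbb E_{\mu_0}\phi$ over $d$-local $\phi$ with $|\phi|\le1$, and let $\delta=\sum_j\delta_j$. Then there are distributions $\mu'_j\ge\mu_j/(1+\delta)$ with identical marginals on every $d$ positions.*

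*Proof.* By the Hahn–Banach theorem, some signed measure $\nu_j$ with $\|\nu_j\|_1=\delta_j$ agrees with $\mu_j-\mu_0$ on all $d$-local functions. Constants are $d$-local, so $\nu_j$ has total mass zero. Set
$$\mu'_j=\frac{\mu_j-\nu_j+\sum_i|\nu_i|}{1+\delta}.$$
This is a probability distribution that dominates $\mu_j/(1+\delta)$. On $d$-local functions it agrees with $(\mu_0+\sum_i|\nu_i|)/(1+\delta)$, which does not depend on $j$. ∎

**Lemma 6.** *There are an absolute constant $\zeta\in(0,1)$ and real random variables $\xi_0,\xi_1$ whose characteristic functions agree on $[-1,1]$, such that*
$$\mathbb E(|\xi_0|+\xi_0^2)\le\zeta/1000\qquad\text{and}\qquad\Pr(\xi_1=-\zeta)\ge1/3.$$

*Proof.* Fix a real Schwartz function $\chi$ with $\int\chi(u)e^{i\omega u}du=1$ for $|\omega|\le1$. For $0<\zeta\le1$ put
$$r(u)=\tfrac12\bigl(\chi(u-\zeta)+\chi(u+\zeta)\bigr)-\chi(u).$$
By Taylor's theorem, $\int(1+|u|+u^2)|r(u)|\,du\le C\zeta^2$ for an absolute constant $C\ge1$. Choose $\zeta=1/(1000C)$.

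On $[-1,1]$, the Fourier transform of $r$ is $\cos(\zeta\omega)-1$. So the following two measures have equal transforms on that interval:

- a unit atom at $0$, plus the density $r^+$;
- atoms of mass $1/2$ at $\zeta$ and at $-\zeta$, plus the density $(-r)^+$.

In particular they have the same total mass, which lies in $[1,1.001]$. Normalizing them gives $\xi_0$ and $\xi_1$. ∎

**Lemma 7.** *As $k\to\infty$, a ground set of size $k^2$ has a collection of $\lceil k^{3/2}\rceil$ subsets of size $k$ such that, uniformly over $t\le4$, every set of $tk$ elements meets at most a $1-e^{-t}+o(1)$ fraction of them.*

*Proof.* Choose the subsets independently and uniformly. A fixed set of $tk$ elements misses each one with probability $\prod_{i<k}(1-tk/(k^2-i))=e^{-t}+o(1)$. By Hoeffding's inequality, the fraction it meets exceeds its mean by $k^{-1/8}$ with probability at most $e^{-2k^{5/4}}$. A union bound over the $e^{O(k\ln k)}$ sets completes the proof. ∎

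### Proofs of Main Results

**Proof of Theorem 1.** Fix $L_\pi=(\pi_1,\dots,\pi_W)$, and write $v_t,g_t$ for the vectors of round $t$. Let $h_J=(\pi_{J_1},\dots,\pi_{J_d})$, with $J$ as in Lemma 2. The law of $J$ does not depend on the state, so
$$\sum_tg_t\cdot\bigl(\bar\psi(L_\pi(x_t))-v_t\bigr)=\sum_t\mathbb E_{h\sim q_t}c_t(h(x_t))-\mathbb E_J\sum_tc_t(h_J(x_t))\le R.$$
Apply Lemma 3 in each round, conditionally on the past, and sum. The bound on $\alpha$ follows from (1) and from $1-e^{-b}\ge(1-1/e)b$ on $[0,1]$. Finally, $|c_t(a)|\le\|g_t\|_\infty\|\psi(a)\|_1\le\kappa W\Gamma$. ∎

**Proof of Corollary 1.** If $W\ge2\kappa/\epsilon$, run Algorithm 1 with exponential weights, $B=W-\kappa+1$ and $d=\lceil32\sqrt\kappa/\epsilon\rceil$. Both $B/W$ and $1/\Lambda$ are at least $1-\epsilon/2$, so $\alpha\ge1-1/e-\epsilon$. If $W<2\kappa/\epsilon$, run exponential weights directly on $\Pi^W$ and play the executed prefix of a sampled list. This attains ratio 1. ∎

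**Proof of Corollary 2.** We use online conditional gradient (Hazan & Kale, 2012; Hazan, 2016, Chapter 7). On a convex set of diameter $D_0$, with linear losses of norm at most $G$, this deterministic method has regret $O(D_0GQ^{3/4})$ over $Q$ rounds. It performs one linear optimization per round. Each iterate is a mixture of the starting point and earlier answers, with weights fixed in advance.

Given samples $(x_i,f_i)_{i\le m}$, apply the method to the convex hull of the vectors $(\psi(h(x_i)))_{i\le m}$ for $h\in\Pi^d$. Average the inner product over $i$, and start from an oracle answer. Each linear optimization is one oracle call. At an iterate $(v_i)_i$, generate $g_i$ from $(v_i,f_i)$ by Steps 2–4 and use the loss vector $(-g_i)_i$. Then $D_0\le2W\Gamma$ and $G\le\kappa\sqrt n$.

Each iterate is a mixture of tuples, so Steps 1–2 turn it into a predictor on new states. Output a uniformly random iterate. For an optimal list $L_\pi$, the vector $(\bar\psi(L_\pi(x_i)))_i$ lies in the hull. By Lemma 3, the expected empirical reward is therefore at least $\alpha\,\mathrm{OPT}-\eta/2$ for some $Q=O((D_0G/\eta)^4)$.

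At most $Q|\Pi|^{dQ}$ predictors can arise. By Hoeffding's maximal inequality, the stated sample size bounds the expected generalization error by $\eta/2$. ∎

**Proof of Theorem 2.** By Lemma 4, it suffices to construct a $d$-blind family with $V>0$ and with $U/V$ strictly below the claimed factor. We then take $v_0=V-\eta$ and choose $\eta$ and $c_0$ small. Put $\sigma=\sqrt\kappa/d$. All limits below are for $W\to\infty$ with $d$ and $\kappa$ fixed.

***Step 1: For $d=1$, there is a family with $U/V\le1/\kappa+o(1)$.***

Use items $(i,r)$ for $i\in[W]$ and $r\in\mathbb Z_{W+1}$. An item has length 1 if $r=0$ and length $\kappa$ otherwise. The cases are the pairs $(i,r)$ with $i\le W-\kappa+1$ and $r\ne0$, under the uniform prior. The reward in case $(i,r)$ is the indicator of selecting item $(i,r)$.

To draw the list in this case, pick $u\in\mathbb Z_{W+1}$ uniformly. Put $(i,u+r)$ in position $i$, and put $(i',u)$ in every other position $i'$. Each position is uniform over its items in every case, so the family is 1-blind. When $u=0$ the rewarded item is executed, so $V\ge1/(W+1)$. Counting long items gives $U\le(W/\kappa+1)/((W-\kappa+1)W)$.

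***Step 2: For $\sigma\ge1$, there is a family with $U/V\le30/\sigma^2$.***

Use one filler item of length 1, and $q=\lceil\sigma^2\rceil$ disjoint classes of $k=\lceil W/\kappa\rceil$ items of length $\kappa$. The cases are the classes, under the uniform prior, and $f_j$ is the fraction of class $j$ selected. A predictor selects at most $2k$ long items, so $U\le2/\sigma^2$.

Let $\mu_{j,\theta}$ fill each position independently, using a uniform item of class $j$ with probability $\theta$ and the filler otherwise. Set $\mu_j=\mu_{j,1/\kappa}$, and let $\mu_0$ be the all-filler list.

Under $\mu_j$ the mean length of a position is below 2. The first $\lfloor W/2\rfloor$ positions are therefore executed with probability $1-o(1)$. They contain any given item of class $j$ with probability $1-e^{-1/2}+o(1)$. So the expected reward exceeds $1/3$ for large $W$.

If $\phi$ is $d$-local and $|\phi|\le1$, then $\theta\mapsto\mathbb E_{\mu_{j,\theta}}\phi$ is a polynomial of degree at most $d$, bounded by 1 on $[0,1]$. By Markov's inequality for polynomials, its derivative there has magnitude at most $2d^2$. Thus $\delta_j\le2/\sigma^2$ and $\delta\le4$. Lemma 5 gives a blind family with $V\ge1/15$.

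***Step 3: For $\sigma\le1$, there is a family with $U/V\le(1-1/e)/(1+\zeta\sigma/100)$.***

In most cases the list will have a head that just fills the budget, and a predictor will need its whole budget to earn $1-1/e$. In one further case the head is often shorter, which leaves room for additional valuable items.

*Items.* Let $k_1=\lfloor W/(2\kappa-1)\rfloor$ and $k_2=(\kappa-1)k_1$. There are $k_1^2$ items of type 1, of length $\kappa$, and $k_2^2$ items of type 2, of length 1. Equip type $i$ with a collection $\mathcal A_i$ from Lemma 7. Selecting $k_i$ items of type $i$ uses a fraction $\beta_i+o(1)$ of the budget, where
$$\beta_1=\frac{\kappa}{2\kappa-1},\qquad\beta_2=\frac{\kappa-1}{2\kappa-1}\ge\frac13,\qquad\beta_1+\beta_2=1.$$
The *head* consists of the first $\kappa k_1\le2W/3$ positions. The remaining positions always hold fixed, distinct new items of length 1. Let $E$ be the first $\lfloor\Delta W\rfloor$ of these, where $\Delta=\zeta\sigma/10$.

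*Two laws for the head.* Choose $\varphi\in(0,\pi/4]$ with $\sin^2\varphi=1/\kappa$. Given a real number $\xi$, put
$$\theta=\sin^2\Bigl(\varphi+\frac{\xi}{2d}\Bigr),\qquad\tau=\kappa\theta-1.$$
Independently give each head position type 1 with probability $\theta$ and type 2 otherwise. Then fill it with a uniform item of its type. Let $\mu_0$ and $\mu_E$ be the resulting laws for $\xi=\xi_0$ and $\xi=\xi_1$ from Lemma 6.

Given $\xi$, the marginal on any $d$ positions is a polynomial of degree at most $d$ in $\theta$. It is therefore a linear combination of functions $e^{i\omega\xi}$ with $|\omega|\le1$. So $\mu_0$ and $\mu_E$ have the same marginals on every $d$ positions.

Given $\xi$, the law of large numbers yields the following limits in probability:

- the number of type-1 positions, divided by $k_1$, tends to $1+\tau$;
- the number of type-2 positions, divided by $k_2$, tends to $1-\tau/(\kappa-1)$;
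- the length of the head, divided by $W$, tends to $1+\beta_2\tau$.

Since sine is 1-Lipschitz, $|\tau|\le\sigma|\xi|+\sigma^2\xi^2/4$. Hence
$$\mathbb E|\tau|\le\zeta\sigma/1000\quad\text{when }\xi=\xi_0.\tag{2}$$
For $\xi=-\zeta$, put $u=\zeta/(2d)$, which is at most $\kappa^{-1/2}\le\varphi$. Then
$$-\tau=\kappa\sin(2\varphi-u)\sin u\ge\kappa\cdot\kappa^{-1/2}\cdot\frac{2u}{\pi}=\frac{\zeta\sigma}{\pi}.\tag{3}$$

*The case $E$.* Its law is $\mu_E$, and its reward is the fraction of $E$ selected. With probability at least $1/3$ we have $\xi_1=-\zeta$. By (3), the limiting head length is then at most a fraction $1-\zeta\sigma/(3\pi)<1-\Delta$ of the budget. The executed prefix therefore earns at least $1/3-o(1)$ in expectation.

*The cases $A\in\mathcal A_i$.* The reward is the indicator of selecting some item of $A$. To draw from $\mu_A$, first draw the types as in $\mu_0$. Suppose $m$ positions have type $i$, and write $k=k_i$. Round $m/k$ randomly to an adjacent integer, preserving the mean, and mark that many of these $m$ positions uniformly at random. Fill the positions independently and uniformly as follows: marked positions from $A$, unmarked type-$i$ positions from the type-$i$ items outside $A$, and positions of the other type from that type.

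If $m'$ of the $m$ positions are executed, some marked position is executed with probability at least $\min(1,m/k)\cdot m'/m$. When $|\tau|<1$, the ratio $m'/m$ tends to $\min\{1,1/(1+\beta_2\tau)\}$, so both factors have limits at least $1-|\tau|$. The conditional expected reward is thus at least $1-2|\tau|-o(1)$, a bound that is trivial when $|\tau|\ge1$. By (2) and Fatou's lemma, the expected reward is at least $1-\zeta\sigma/500-o(1)$, uniformly in $A$.

*Blindness.* Fix a $d$-local $\phi$ with $|\phi|\le1$, and condition on the types. The law $\mu_0$ arises from the same procedure as $\mu_A$, except that positions are marked independently with probability $1/k$.

The conditional mean of $\phi$ given the marks is a multilinear polynomial of degree at most $d$ in the marks, bounded by 1. Under any exchangeable law of the marks, its mean is $\sum_{j\le\min(d,m)}a_j\rho_j$. Here $\rho_j$ is the probability that $j$ given positions are all marked, and $a_j$ does not depend on the law. Taking independent marks of probability $u$ shows that $|\sum_ja_ju^j|\le1$ on $[0,1]$. Hence $\sum_j|a_j|\le C_d$ for a constant depending only on $d$.

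Both of our laws have $\rho_0=1$ and $\rho_1=1/k$. Both also have $0\le\rho_j\le\rho_2\le k^{-2}$ for $j\ge2$. For $\mu_A$ this holds because its number of marks has the least variance among integer variables of mean $m/k$, and so no more than the binomial.

It follows that $\delta_A\le C_dk_i^{-2}$, while $\delta_E=0$. Since $|\mathcal A_i|=\lceil k_i^{3/2}\rceil$, the total $\delta$ is $o(1)$. Lemma 5 makes the family exactly $d$-blind and reduces each expected reward by only $o(1)$.

*The ratio.* Spread weight $\beta_i$ uniformly over $\mathcal A_i$, and give case $E$ weight $\Delta/e$. Normalizing these weights to a prior does not affect $U/V$. The executed prefix has weighted reward at least
$$1-\frac{\zeta\sigma}{500}+\frac{\zeta\sigma}{30e}-o(1),\qquad\text{where }\frac1{30e}-\frac1{500}>\frac1{100}.$$
Suppose a predictor selects $t_ik_i$ items of type $i$ and a fraction $t_E$ of $E$. Its budget gives $\beta_1t_1+\beta_2t_2+\Delta t_E\le1+o(1)$, so $t_i\le4$. By Lemma 7 and the tangent bound $1-e^{-t}\le1-2/e+t/e$, its weighted reward is at most
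$$\sum_{i=1}^2\beta_i(1-e^{-t_i})+\frac{\Delta t_E}{e}+o(1)\le1-\frac1e+o(1).$$
This proves Step 3.

***Step 4: Combining the bounds.***

Let $\epsilon_0=\zeta/100$ and $c=\epsilon_0/100$. A family that is blind at one arity is blind at every smaller arity. For $\sigma>1$ we may therefore apply Step 3 at arity $\lceil\sqrt\kappa\rceil$. So for every $\sigma$ there is a family with
$$\frac UV\le\frac{1-1/e}{1+\epsilon_0\min(\sigma,1/2)}.$$
For $\sigma\le10$ this denominator exceeds $1+3c\sigma\ge(1+c\sigma)^2$. For $\sigma>10$, Step 2 gives $U/V\le30/\sigma^2<(1-1/e)/(1+c\sigma)^2$. Step 1 proves the claim for $d=1$. ∎

**Proof of Theorem 3.** Set $r=K^2$ and $W=r\bigl(K(K-1)-K^2/4+1\bigr)\le K^4$. Constants in $O(\cdot)$ may depend on $K$. We may assume $3a\le K$, since otherwise exhaustive search over $J$ is fast enough.

*Items and policies.* For each label $u\in[N]$ there are items $(u,1)$ and $(u,2)$, of lengths 1 and 2. There is also a set $E$ of $r$ items of length 1, each with a constant policy. For $u,i,j\in[N]$, the policy $\pi_{u,i,j}$ maps $x\in\{0,1\}^N$ to $(u,2)$ if $x_i=x_j$, and to $(u,1)$ otherwise. Thus $|\Pi|+n=O(N^3)$.

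*Rewards.* Put $\rho=1-1/W$, and define on the nonnegative integers
$$h(m)=\begin{cases}\rho^m,&m\le3K,\\ \rho^{3K}\bigl(1-(m-3K)/W\bigr)^+,&m\ge3K.\end{cases}$$
This sequence is nonnegative, nonincreasing and convex, and $h(m)\le\rho^m$.

Fix a set of labels $G$. For a set of items $L$, let $m_1$ and $m_0$ be the total lengths of its labeled items with labels inside and outside $G$, respectively. Define
$$f_G(L)=\min\{\rho,\ 1-\rho^{m_0}h(m_1)\},\qquad f^E(L)=\frac{|L\cap E|}{3W}.$$
As functions of $L$, both $\rho^{m_0}$ and $h(m_1)$ are nonnegative, nonincreasing and supermodular, and hence so is their product. Capping at a constant preserves monotone submodularity, so $f_G$ is a reward.

We have $f_G(L)=f_\emptyset(L)$ if $L$ uses at most $K$ labels of $G$, since then $m_1\le3K$. The same holds if $m_0+m_1\ge W\ln W$, since then both values equal $\rho$. Let $G$ be a uniform set of $r\binom K2$ labels. For each fixed $L$, it follows that
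$$\Pr\bigl[f_G(L)\ne f_\emptyset(L)\bigr]=O(N^{-K-1}).\tag{4}$$
Let $D_G$ be the instance that turns a sample $(x,y)$ into the state $x$, with reward $f_G$ if $y=1$ and reward $f^E$ if $y=0$.

*The test.* Run the algorithm on $D_\emptyset$, which can be simulated from samples, and record its reward on a fresh sample.

*Independent labels.* Here the test label is independent of the predicted list. If the labeled items of that list have total length $m$, its expected reward is at most
$$\frac12\Bigl(1-\rho^m+\frac{W+2-m}{3W}\Bigr).$$
Since $\rho^{W+1}\ge1/3$, this expression is nondecreasing over the integers $m\le W+2$. Using $\rho^{W-1}\ge1/e$, we conclude that the mean of the test is at most
$$\tfrac12(1-\rho^{W+2})\le\tfrac12(1-1/e)+1/W.\tag{5}$$

*Parity labels.* We first bound OPT for $D_G$. Form a list whose head contains $r$ policies $\pi_{u,i,j}$ for each pair $\{i,j\}\subseteq J$, using every label of $G$ once. Follow the head by the $r$ constant policies, and pad arbitrarily to $W$ positions.

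If $w=\sum_{i\in J}x_i$, the head has length
$$r\bigl(K(K-1)-w(K-w)\bigr)=W-r+r(w-K/2)^2.$$
There are two situations.

- If $w\ne K/2$, the executed part of the head has length at least $W-1$, so $f_G\ge1-(3K+1)/W$.
- If $w=K/2$, the head and all of $E$ are executed, so $f_G\ge1-(3K+r)/W$ and $f^E=r/(3W)$.

The second situation has probability $\lambda\ge1/\sqrt{2K}$. In it, $y=0$ with probability $9/10$, because $K/2$ is even. Overall $y$ is a fair bit, so
$$\mathrm{OPT}\ge\frac12-\frac{3K+1}{2W}+\frac{\lambda r}{W}\Bigl(\frac9{10}\cdot\frac13-\frac1{10}\Bigr)\ge\frac12+\frac{K^{3/2}/(5\sqrt2)-2K}{W}.\tag{6}$$

The run on $D_\emptyset$ does not depend on $G$. It evaluates $O(N^K)$ sets, counting its final prediction. By (4), it agrees with the run on $D_G$ with probability $1-O(1/N)$. So the mean of the test is at least $(1-1/e)$ times the right side of (6), minus $\epsilon+O(1/N)$.

For large $K$, this mean exceeds (5) by at least
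$$0.08\,K^{3/2}/W-\epsilon-O(1/N)\ \ge\ \epsilon-O(1/N).$$
Averaging $O(\epsilon^{-2})$ independent tests therefore distinguishes the two cases. Each step of the algorithm can be simulated in time $O(N)$, so the total time is $O(N^{3a+1})$. ∎
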